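\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Jav}{J_{\mathrm{av}}}
\newcommand{\Jss}{J_{\mathrm{ss}}}

\begin{document}

\title{Structured Linear Control Design with Limited Computation for Fully-Actuated Systems:\\ Sharp Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fully-actuated discrete-time networks with identity cost weights, in which every subcontroller measures the states that drive its subsystem, the deadbeat controller is within a factor $1+1/\epsilon^2$ of the best structured controller. Here $\epsilon$ bounds the singular values of the input matrix from below. This factor is known to be the best possible for designers who do not share their models. We ask what can be guaranteed over all such networks when every model is shared, but the design must take polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, the best factor is again exactly $1+1/\epsilon^2$. We prove this for static gains and a known initial state, already on a star. We also prove it for linear time-invariant controllers of any order and a cost averaged over initial states, already on undirected graphs of bounded degree with bounded coefficients. For linear time-varying controllers, the best factors are exactly $1+1/(2\epsilon^2)$ under persistent white noise and $1+1/(4\epsilon^2(1+\epsilon^2))$ for the averaged initial state. One gain of period two, designed from the models within three hops of each subsystem, attains both.
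\end{abstract}

\section{Introduction}
Controllers for power networks, vehicle formations and supply chains are usually made of subcontrollers that each see a small part of the state. Their design faces two obstacles. The model of the plant may be scattered among several owners, and the choice of a gain with a prescribed sparsity pattern is in general a nonconvex problem. The first obstacle can be removed by collecting the models in one place. Whether this is worth doing depends on how serious the second one is.

The first obstacle was measured by Langbort and Delvenne~\cite{LD} and by Farokhi, Langbort and Johansson~\cite{FLJ}. The latter authors consider fully-actuated plants with $\underline{\sigma}(B)\geq\epsilon$ and a control graph that contains the plant graph. They show that the deadbeat design, which needs no exchange of models, costs at most $1+1/\epsilon^2$ times as much as the optimal structured static gain. They also show that no communication-less design has a better ratio when the plant graph has no sink. Related results with disturbances are in~\cite{FLJ2}. The benchmark in~\cite{FLJ}, however, enjoys unlimited computation as well as the full model. This suggests a question that does not seem to have been asked: \emph{can a designer who has the full model, but only polynomial time, guarantee a better ratio than the deadbeat design?}

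Existing complexity results do not answer it. Papadimitriou and Tsitsiklis~\cite{PT} proved the hardness of discrete team problems, and Blondel and Tsitsiklis~\cite{BT} that of stabilization with bounded gains. Static output-feedback stabilization without such bounds has recently been shown to be NP-hard~\cite{Lof,ACNT,BS,Liu}. For the plants of~\cite{FLJ}, stabilization is trivial and a constant-factor approximation is available in closed form, so the issue is the value of the best constant. Inapproximability results for actuator selection (see~\cite{survey}) concern the choice of a structure, whereas here the structure is given. On the positive side, dynamic design is convex under quadratic invariance~\cite{RL,SP}, and truncated Riccati gains are nearly optimal when the control graph has a large enough range, under uniformity and growth assumptions~\cite{Shin}. Neither condition holds for a general control graph containing the plant graph.

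In this paper, we determine the best polynomial-time ratio in four settings. Let
\begin{equation}\label{eq:rho}
\rho_1=1+\frac1{\epsilon^2},\qquad \rho_2=1+\frac1{2\epsilon^2},\qquad \rho_3=1+\frac1{4\epsilon^2(1+\epsilon^2)} .
\end{equation}
The graphs are part of the input, and each design is compared with the best structured controller of its own class. If $\mathrm{P}\neq\mathrm{NP}$, the answer is as follows.
\begin{center}
\begin{tabular}{llcl}
\hline
Linear controllers & Cost & Best ratio & Attained by\\
\hline
static & known initial state & $\rho_1$ & deadbeat\\
static, or time-invariant & averaged initial state & $\rho_1$ & deadbeat\\
time-varying & persistent white noise & $\rho_2$ & alternating\\
time-varying & averaged initial state & $\rho_3$ & alternating\\
\hline
\end{tabular}
\end{center}
For $\epsilon=1$, the three numbers are $2$, $3/2$ and $9/8$. The alternating design applies a least-squares gain at even times and the deadbeat gain at odd times. Both optimal designs use only nearby models, so access to the global model does not improve the worst-case guarantee of a polynomial-time designer.

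The first two lines of the table parallel H{\aa}stad's theorem~\cite{Has} that an assignment which ignores the instance is an optimal approximation for MAX-E3SAT. Our last three lower bounds start from label cover and pass through a conflict graph in the style of~\cite{FGLSS}. The work specific to control is to build plants in which a subsystem can profit from leaving the deadbeat gain only if it also commits to a label.

The paper is organized as follows. Section~\ref{sec:problem} states the problem. Section~\ref{sec:ti} treats time-invariant controllers and Section~\ref{sec:tv} time-varying ones. Section~\ref{sec:end} concludes. The lemmas are proved in the appendices.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, $\|\cdot\|$ for the Frobenius norm, and $\underline\sigma$, $\bar\sigma$ for the extreme singular values. The $i$th unit vector is $e_i$. When subsystems are scalar, rows and columns are indexed by the nodes of the graph. An undirected edge stands for two opposite directed edges. We let $[M]=\{1,\dots,M\}$.

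\section{Control Design with Limited Computation}\label{sec:problem}

\subsection{Illustrative Example}
Consider two scalar subsystems $x_\pm(k+1)=\pm a x_\pm(k)+\epsilon u_\pm(k)$ with $x_\pm(0)=1$ and $a$ small. Each measures only its own state, so a static gain amounts to a pole $f_\pm$. In isolation, the best poles are close to $\pm a/(1+\epsilon^2)$, and they improve on the deadbeat poles $f_\pm=0$ by nearly the factor $\rho_1$. Now let $x_+-x_-$ drive a third subsystem through a very large coefficient. The two poles must then nearly agree, and the best common pole is zero.

Suppose instead that the third subsystem is driven by a weighted sum of $x_+$, $x_-$ and several small auxiliary states. The poles $f_+$ and $f_-$ may now differ, provided that each of the two modes is cancelled by a group of auxiliary subsystems that copy it. Finding the groups is a partition problem, and almost the whole factor $\rho_1$ depends on it. Theorem~\ref{th:star} makes this precise.

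\subsection{Plant Model}
Fix a rational $\epsilon>0$. An \emph{instance} consists of subsystem dimensions $n_1,\dots,n_q$ with sum $n$, a plant graph $G_\p$ and a control graph $G_\K\supseteq G_\p$ on $[q]$, and rational $n\times n$ matrices $A$ and $B$. As in~\cite{FLJ}, the block $A_{ij}$ may be nonzero only if $(j,i)$ is an edge of $G_\p$, and $B$ is block diagonal with $\underline\sigma(B)\geq\epsilon$. The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0 .
\end{equation}
A family of instances is \emph{bounded} if all subsystems are scalar, $B=\epsilon I$, the graph $G_\K=G_\p$ is undirected with all self-loops and uniformly bounded degree, and $A$ is nilpotent with entries in a fixed finite set.

\subsection{Controller Model}
Let $\K$ be the space of real matrices whose block $(i,j)$ vanishes unless $(j,i)$ is an edge of $G_\K$. Then $A\in\K$ and $B\K=\K$. A \emph{structured linear controller} is a law
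\begin{equation}\label{eq:controller}
u(k)=\sum_{j=0}^kK(k,j)x(j),\qquad K(k,j)\in\K .
\end{equation}
It is \emph{time-invariant} if $K(k,j)$ depends only on $k-j$, and \emph{static} if, in addition, $K(k,j)=0$ for $j<k$. All controllers below have the form~\eqref{eq:controller}. Our lower bounds on the cost do not assume stability or finite order, while all the controllers that we construct are stabilizing.

\subsection{Performance Metrics}
The cost used in~\cite{FLJ}, with block-diagonal weights normalized to the identity, is
\[
J_{x_0}(K)=\sum_{k=0}^\infty\big(|x(k+1)|^2+|u(k)|^2\big).
\]
Its mean over an initial state with zero mean and identity covariance is $\Jav(K)=\sum_{i=1}^nJ_{e_i}(K)$. For the third cost, add a noise $\nu(k)$ to the right-hand side of~\eqref{eq:plant}, where $x_0,\nu(0),\nu(1),\dots$ are uncorrelated with zero mean and identity covariance. Let
\[
\Jss(K)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb{E}\big(|x(k+1)-\nu(k)|^2+|u(k)|^2\big).
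\]
Each cost omits the term that no controller can affect.

A \emph{polynomial-time design method} $\Gamma$ is a deterministic algorithm that reads a whole instance and returns a controller in polynomial time. For the cost $J_{x_0}$ it also reads the rational vector $x_0$, so that it has the same data as the benchmark. A static controller is returned as a rational gain, and a time-invariant one as a rational state-space realization with zero initial state. A time-varying one is returned as an eventually periodic realization whose matrices are listed explicitly.

\begin{definition}[Competitive Ratio]
For a cost $J$ and a class of controllers, the competitive ratio of a design method $\Gamma$ with values in that class is
\[
r(\Gamma)=\sup\frac{J(\Gamma)}{\inf_KJ(K)} .
\]
The infimum is over the class, the supremum is over all instances (and all $x_0$ when $J=J_{x_0}$), and $0/0=1$.
\end{definition}

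\subsection{Problem Formulation}
We want to minimize $r(\Gamma)$ over polynomial-time design methods. The lower bounds come from the following property of the optimal cost, which does not depend on how controllers are represented.

\begin{definition}[Hard Gap]
A gap $\rho>1$ is NP-hard for a cost $J$ and a class of controllers if, given an instance and a rational $\Lambda>0$, it is NP-hard to distinguish between
\begin{itemize}
\item[(Y)] some controller in the class has $J\leq\Lambda$;
\item[(N)] every controller in the class has $J>\rho\Lambda$.
\end{itemize}
\end{definition}

\section{Computational Limits on Achievable Performance}\label{sec:ti}
Most of our arguments use only the first steps of the closed-loop response. For a controller~\eqref{eq:controller}, define
\begin{equation}\label{eq:FH}
F_j=A+BK(j,j),\qquad H_j=F_{j+1}F_j+BK(j+1,j).
\end{equation}
These are the responses, after one and two steps, to a state injected at time $j$. Note that $F_j\in\K$, and that $H_j$ agrees with $F_{j+1}F_j$ outside the pattern of $\K$, whatever memory the controller has. Let
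\[
c(F,H)=\|B^{-1}(F-A)\|^2+\|F\|^2+\|B^{-1}(H-AF)\|^2+\|H\|^2,\qquad c_j=c(F_j,H_j).
\]

\begin{lemma}\label{lem:basic}
For all vectors $y,z$,
\begin{equation}\label{eq:basic}
|B^{-1}z|^2\leq\rho_1\big(|B^{-1}(y-z)|^2+|y|^2\big).
\end{equation}
Every controller satisfies
\[
\Jav\geq\hat c:=c_0+\|B^{-1}AH_0\|^2/\rho_1,\qquad \Jss\geq\inf_j\,(c_j+c_{j+1})/2 .
\]
A time-invariant controller has $\Jss=\Jav$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

The deadbeat design $\Gamma^\Delta=-B^{-1}A$ has cost $|B^{-1}Ax_0|^2$. Taking $z=Ax_0$ and $y=x(1)$ in~\eqref{eq:basic} recovers the bound $r(\Gamma^\Delta)\leq\rho_1$ of~\cite{FLJ}, for both $J_{x_0}$ and $\Jav$. We now show that it cannot be improved.

\subsection{First case: known initial state}

\begin{theorem}\label{th:star}
Every gap $\rho<\rho_1$ is NP-hard for the cost $J_{x_0}$ and static controllers. This holds with scalar subsystems, $B=\epsilon I$, and $G_\K=G_\p$ a star with all self-loops whose edges point to the center. If several sinks are allowed, it also holds with all numerators and denominators bounded by a polynomial in $n$.
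\end{theorem}
\begin{proof}
Given a nonzero matrix $W=(w_{li})$ of nonnegative integers with $N$ columns, it is NP-complete to decide whether $W\sigma=0$ for some $\sigma\in\{\pm1\}^N$. With one row this is PARTITION~\cite{Karp}. With all row sums equal to four it is monotone 2-in-4 satisfiability, which is NP-complete by~\cite{Sch}. These two cases give the two claims.

Let $W_l=\sum_iw_{li}$. Fix a small rational $\delta\in(0,1)$, and put $\eta=\delta\epsilon/N$ and $R=128\rho_1\delta^{-8}\max_lW_l$. The graph has source nodes $+,-,1,\dots,N$ and one sink $o_l$ for each row of $W$. Its edges are the self-loops and all edges from sources to sinks. The nonzero rows of $A$ are
\[
(Ax)_\pm=\pm\delta x_\pm,\qquad (Ax)_{o_l}=R\Big(\frac1\eta\sum_iw_{li}x_i-\frac{W_l}2(x_++x_-)\Big),
\]
and $x_0=e_++e_-+\eta\sum_{i=1}^Ne_i$. A static gain gives each source a real pole, so $x_\pm(k)=f_\pm^k$ and $x_i(k)=\eta f_i^k$. Hence
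\[
(Ax(k))_{o_l}=R\mu_{lk},\qquad \mu_{lk}=\sum_iw_{li}f_i^k-\frac{W_l}2(f_+^k+f_-^k).
\]

Suppose that $W\sigma=0$. With $f=\delta/(1+\epsilon^2)$, choose $f_\pm=\pm f$, $f_i=\sigma_if$, and zero gains at the sinks. All $\mu_{lk}$ vanish, so the sinks remain at rest, and
\[
J_{x_0}=\frac{2\delta^2}{1+\epsilon^2}\cdot\frac{1+N\eta^2/(2\epsilon^2)}{1-f^2}\leq\Lambda:=\frac{2\delta^2}{1+\epsilon^2}\cdot\frac{1+\delta^2}{1-\delta^2}.
\]
Since $\rho<\rho_1$, we can fix $\delta$ so that $\rho\Lambda\leq2\delta^2(1-\delta)^2/\epsilon^2$.

Conversely, suppose that a static gain has $J_{x_0}\leq\rho\Lambda$. All source poles then lie in $(-1,1)$. Let $d=f_+-f_-$. The input at time zero gives
\[
J_{x_0}\geq\frac{(\delta-f_+)^2+(\delta+f_-)^2}{\epsilon^2}\geq\frac{(2\delta-d)^2}{2\epsilon^2},
\]
so $d\geq2\delta^2$. By~\eqref{eq:basic}, $|Ax(k)|^2\leq(1+\epsilon^2)J_{x_0}\leq2\rho_1$ for every $k$. Therefore
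\[
|\mu_{lk}|\leq\tau:=\frac{\delta^8}{64\max_lW_l}.
\]
The absolute values of the coefficients of the polynomial $(z-f_+)^2(z-f_-)^2$ sum to at most $16$. Combining $\mu_{l0},\dots,\mu_{l4}$ with these coefficients yields
\[
\sum_iw_{li}(f_i-f_+)^2(f_i-f_-)^2\leq16\tau .
\]
Choose the sign $\sigma_i$ so that $f_{\sigma_i}$ is the nearer of $f_+,f_-$ to $f_i$. The other one is at distance at least $d/2$ from $f_i$. By the Cauchy--Schwarz inequality, $\sum_iw_{li}|f_i-f_{\sigma_i}|\leq8\sqrt{W_l\tau}/d$. Since
\[
\mu_{l1}=\sum_iw_{li}(f_i-f_{\sigma_i})+\frac d2(W\sigma)_l,
\]
we obtain $|(W\sigma)_l|\leq2\tau/d+16\sqrt{W_l\tau}/d^2\leq\frac1{64}+\frac12<1$. This number is an integer, so $W\sigma=0$.
\end{proof}

\subsection{Second case: averaged initial state}
Theorem~\ref{th:star} uses a special initial state, growing coefficients and the absence of memory. We now dispense with all three.

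\begin{definition}
A conflict system consists of a collection $\V$ of $N$ disjoint sets, called parts, each with $\ell$ elements, called labels, and a set $\C$ of ordered pairs of labels from different parts, called conflicts. Any two parts are joined by at most one conflict, counting both directions. Parts that are joined are neighbors. A selection on $\T\subseteq\V$ is a map $\lambda$ with $\lambda(v)\in v$ for all $v\in\T$.
\end{definition}

\begin{lemma}\label{lem:conflict}
For every $\delta\in(0,1)$ there are $\ell$ and $D$ for which the following cases are NP-hard to distinguish, given a conflict system in which each part has $\ell$ labels and at most $D$ neighbors.
\begin{itemize}
\item Solvable: there is a selection $\lambda$ on $\V$ with $(\lambda(v),\lambda(w))\notin\C$ for all $v,w$.
\item Blocked: if $\lambda,\lambda'$ are selections on a set $\T$ and $(\lambda(v),\lambda'(w))\notin\C$ for all $v,w\in\T$, then $|\T|\leq\delta N$.
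\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:conflict}. \end{proof}

We turn such a system into an instance with scalar subsystems and $B=\epsilon I$. There is a node for each label, and there are three more nodes $s_v,g_v,o_v$ for each part $v$. The undirected graph $G_\K=G_\p$ has all self-loops and the following edges.
\begin{itemize}
\item[(E1)] Both $s_v$ and $o_v$ are adjacent to $g_v$ and to every label of $v$.
\item[(E2)] Both $s_v$ and $g_v$ are adjacent to both $s_w$ and $g_w$ if the parts $v,w$ are neighbors or have a common neighbor.
\item[(E3)] The node $g_v$ is adjacent to every label $p'$ of every neighbor of $v$, except when $(p,p')\in\C$ for some $p\in v$.
\end{itemize}
For rational $\eta\in(0,1)$ and $t>0$, let $A=tA_0$, where the nonzero rows of $A_0$ are
\begin{equation}\label{eq:A0}
(A_0x)_{g_w}=x_{s_w}-\eta\sum_{(p,p')\in\C,\ p'\in w}x_p,\qquad
(A_0x)_{o_v}=\eta\Big(\sum_{p\in v}x_p-\eta x_{g_v}\Big).
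\end{equation}
The entries $(g_w,p)$ are allowed by (E3), since two parts share at most one conflict. The other entries are allowed by (E1). Also, $A^3=0$.

For small $\eta$, almost all of the deadbeat cost is spent on cancelling the couplings $s_v\to g_v$. For a given controller, define
\[
\Op_j=\{v\in\V:\ |(F_j)_{g_vs_v}|\geq\delta t\},
\]
the set of parts that let an appreciable fraction of this signal through at time $j$.

\begin{lemma}\label{lem:yes}
There is a rational $\eta\in(0,1)$, depending only on $\epsilon,\delta,\ell,D$, such that for every solvable system and every $t>0$, some stabilizing static controller has
\begin{equation}\label{eq:Lambda}
\Jav=\Jss\leq\Lambda:=(1+\delta)\frac{Nt^2}{1+\epsilon^2}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:yes}. \end{proof}

\begin{lemma}\label{lem:no}
There is an integer $t$, depending only on $\epsilon,\delta,\ell,\eta$, such that for every blocked system, every controller~\eqref{eq:controller} and every $j$,
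\[
|\Op_j\cap\Op_{j+1}|\leq\delta N+\delta(c_j+c_{j+1})/t^2 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:no}. \end{proof}

\begin{theorem}\label{th:lti}
Every gap $\rho<\rho_1$ is NP-hard for the cost $\Jav$ and time-invariant controllers, on a bounded family of instances depending on $\epsilon$ and $\rho$. The controller in case~(Y) can be taken static, so the same holds for static controllers.
\end{theorem}
\begin{proof}
Fix a small rational $\delta$, and then fix $\ell,D,\eta,t$ by Lemmas~\ref{lem:conflict}--\ref{lem:no}. The construction takes polynomial time and produces a bounded family. A solvable system gives case~(Y) by Lemma~\ref{lem:yes}.

Consider a blocked system. If $(F_j)_{g_vs_v}=y$, the entry $(g_v,s_v)$ contributes at least $(t-y)^2/\epsilon^2+y^2$ to $c_j$, and
\begin{equation}\label{eq:gate}
\frac{(t-y)^2}{\epsilon^2}+y^2\geq
\begin{cases}
t^2/(1+\epsilon^2)&\text{for every }v,\\
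(1-\delta)^2t^2/\epsilon^2&\text{for }v\notin\Op_j.
\end{cases}
\end{equation}
A time-invariant controller has $\Op_j=\Op_{j+1}$. Hence each part outside $\Op_j\cap\Op_{j+1}$ contributes at least $(1-\delta)^2\omega t^2$ to $c_j+c_{j+1}$, where $\omega=2/\epsilon^2$. By Lemma~\ref{lem:no},
\[
c_j+c_{j+1}\geq(1-\delta)^2\omega\big((1-\delta)Nt^2-\delta(c_j+c_{j+1})\big),
\]
which implies
\begin{equation}\label{eq:final}
\frac{c_j+c_{j+1}}2\geq\frac{(1-\delta)^3}{(1+\delta\omega)(1+\delta)}\cdot\frac{\omega(1+\epsilon^2)}2\,\Lambda .
\end{equation}
Here $\omega(1+\epsilon^2)/2=\rho_1$, and the left-hand side equals $c_0$. Thus $\Jav\geq c_0>\rho\Lambda$ if $\delta$ was chosen small enough in terms of $\epsilon$ and $\rho$.
\end{proof}

\begin{corollary}\label{cor:ti}
Assume $\mathrm{P}\neq\mathrm{NP}$. The least competitive ratio of a polynomial-time design method is $\rho_1$ for static controllers with cost $J_{x_0}$ or $\Jav$, and for time-invariant controllers with cost $\Jav$. The deadbeat design attains it.
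\end{corollary}
\begin{proof}
Suppose that $r(\Gamma)<\rho<\rho_1$, and run $\Gamma$ on the instances above. In case~(Y), its output has cost at most $\rho\Lambda$. For $J_{x_0}$, the proof of Theorem~\ref{th:star} extracts a solution of $W\sigma=0$ from this output. For $\Jav$, compute $c_0$ from the output. It is at most $\rho\Lambda$ for a solvable system and greater than $\rho\Lambda$ for a blocked one. Either way an NP-hard problem is decided in polynomial time.
\end{proof}

\begin{remark}
The size of $A$ in Theorem~\ref{th:lti} has to grow as $\rho\to\rho_1$. Let $B=\epsilon I$, $\bar\sigma(A)\leq\alpha$ and $m=1/(1+\epsilon^2+\alpha^2)$. The cost of the gain $(1-m)\Gamma^\Delta$ is at most the deadbeat cost multiplied by
\[
\frac{(1-m)^2+\epsilon^2m^2}{1-m^2\alpha^2}=1-\frac{m}{1-m^2\alpha^2}\leq1-m .
\]
\end{remark}

\section{Extensions to Time-Varying Controllers}\label{sec:tv}
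Lemma~\ref{lem:no} restricts only the parts that leave the deadbeat gain at two consecutive times. This suggests leaving it at every other step. The usefulness of time variation in decentralized control goes back to Anderson and Moore~\cite{AM}, and the least-squares step below is a two-step relative of the column-wise finite-response design of~\cite{WMD}.

\begin{definition}
Let $F^\circ$ minimize the strictly convex quadratic function $c(F,0)$ over $F\in\K$. The alternating design method $\Gamma^{\mathrm{alt}}$ returns
\[
u(k)=\begin{cases}B^{-1}(F^\circ-A)x(k),&k\text{ even},\\ -B^{-1}Ax(k),&k\text{ odd}.\end{cases}
\]
\end{definition}

\begin{theorem}\label{th:alt}
The method $\Gamma^{\mathrm{alt}}$ runs in polynomial time. Subcontroller $i$ depends only on the models of the subsystems within distance three of $i$ in $G_\K$, with directions ignored. For every instance and every structured linear controller $K$,
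\[
\Jss(\Gamma^{\mathrm{alt}})\leq\rho_2\Jss(K),\qquad \Jav(\Gamma^{\mathrm{alt}})\leq\rho_3\Jav(K).
\]
\end{theorem}
\begin{proof}
The matrix $F^\circ$ solves a rational linear system. The function $c(F,0)$ separates over block columns. The problem for column $j$ involves only the models of the out-neighbors of $j$ in $G_\K$ and of their out-neighbors in $G_\p$. Subcontroller $i$ needs only the columns of its in-neighbors, which proves the locality claim.

A state injected at an even time is removed in two steps, and one injected at an odd time in one step. Hence
\[
\Jav(\Gamma^{\mathrm{alt}})=c(F^\circ,0),\qquad 2\Jss(\Gamma^{\mathrm{alt}})=c(F^\circ,0)+\|B^{-1}A\|^2 .
\]
Take any $F\in\K$ and any $H$, and put $U=\|B^{-1}(F-A)\|$, $X=\|F\|$ and $Y=\|B^{-1}AF\|$. Applying~\eqref{eq:basic} to each column gives
\[
c(F,H)\geq U^2+X^2+Y^2/\rho_1,\qquad \|B^{-1}A\|^2\leq\rho_1(U^2+X^2).
\]
Since $c(F^\circ,0)\leq U^2+X^2+Y^2$, we get
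\[
2\Jss(\Gamma^{\mathrm{alt}})\leq(1+\rho_1)(U^2+X^2)+Y^2\leq(1+\rho_1)c(F,H)=2\rho_2c(F,H).
\]
For the other cost, let $m=(1+2\epsilon^2)/(2+2\epsilon^2)$. Then $m^2=\rho_3/\rho_1$ and $(1-m)^2/\epsilon^2=(\rho_3-1)/(1+\epsilon^2)$. Using $(y+z)^2\leq\rho_3y^2+\rho_3z^2/(\rho_3-1)$,
\begin{align*}
c(F^\circ,0)\leq c(mF,0)&\leq\Big(U+\frac{1-m}\epsilon X\Big)^2+m^2(X^2+Y^2)\\
&\leq\rho_3\Big(U^2+\frac{X^2}{1+\epsilon^2}+\frac{X^2+Y^2}{\rho_1}\Big)\\
&=\rho_3\big(U^2+X^2+Y^2/\rho_1\big)\leq\rho_3c(F,H).
\end{align*}
Both claims follow by taking $(F,H)=(F_j,H_j)$ and using Lemma~\ref{lem:basic}.
\end{proof}

Both guarantees are the best possible. For the first one, the plants already constructed suffice.

\begin{theorem}\label{th:ss}
Every gap $\rho<\rho_2$ is NP-hard for the cost $\Jss$ and the class of all structured linear controllers, on a bounded family depending on $\epsilon$ and $\rho$. The controller in case~(Y) can be taken static.
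\end{theorem}
\begin{proof}
Use the construction of Theorem~\ref{th:lti}, with $\Lambda$ as in~\eqref{eq:Lambda}. Case~(Y) is Lemma~\ref{lem:yes}. For a blocked system and any controller, \eqref{eq:gate} shows that each part outside $\Op_j\cap\Op_{j+1}$ contributes at least $(1-\delta)^2\omega t^2$ to $c_j+c_{j+1}$, now with $\omega=1/\epsilon^2+1/(1+\epsilon^2)$. Thus~\eqref{eq:final} holds for all $j$, with $\omega(1+\epsilon^2)/2=\rho_2$. For small $\delta$, we obtain $\Jss\geq\inf_j(c_j+c_{j+1})/2>\rho\Lambda$.
\end{proof}

For $\Jav$, a time-varying controller never has to use the same gain twice, so another obstruction is needed. We use the fact that a scalar subsystem cannot relay two independent signals at once. This is a factorization constraint with prescribed supports; see~\cite{LRG} for the NP-hardness of such problems in matrix approximation.

\begin{theorem}\label{th:av}
Every gap $\rho<\rho_3$ is NP-hard for the cost $\Jav$ and the class of all structured linear controllers, on a bounded family depending on $\epsilon$ and $\rho$.
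\end{theorem}
\begin{proof}
\emph{Step 1: A scalar problem.} For $a>0$, let
\[
\phi(m_1,m_2)=\frac{(m_1-1)^2}{\epsilon^2}+m_1^2+\frac{(m_2-am_1)^2}{\epsilon^2}+m_2^2 .
\]
Let $\phi^*$ be its minimum, and $\phi_\delta$ its minimum subject to $|m_2|\leq\delta$. With $b=1+\epsilon^2+a^2$, direct minimization gives
\[
\phi^*=\frac b{1+\epsilon^2+\epsilon^2b},\qquad \phi_0=\frac{b-1}{\epsilon^2b},\qquad \frac{\phi_0}{\phi^*}=1+\frac{a^2}{\epsilon^2b^2}.
\]
The last ratio equals $\rho_3$ when $a^2=1+\epsilon^2$. Also, $\phi_\delta\to\phi_0$ as $\delta\to0$. We can therefore fix rational $a$ and $\delta$ with
\begin{equation}\label{eq:choice}
(1-2\delta)\phi_\delta>\rho(1+\delta)\phi^* .
\end{equation}

\emph{Step 2: The plant.} Take a conflict system from Lemma~\ref{lem:conflict} for this $\delta$. There is a node for each label and four nodes $s_v,g_v,g'_v,o_v$ for each part. Each conflict $\xi$ has a relay node $h_\xi$ and, for each of its two labels $p$, nodes $z_{\xi p}$ and $o_{\xi p}$. Besides the self-loops, the undirected graph has these edges:
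\begin{itemize}
\item $g_v$ is adjacent to $s_v$, to $g'_v$ and to the labels of $v$;
\item $o_v$ is adjacent to $g'_v$ and to the labels of $v$;
\item for each label $p\in v$ of each conflict $\xi$, there is a path $s_v,h_\xi,z_{\xi p},o_{\xi p},p$.
\end{itemize}
Let $B=\epsilon I$. For a small rational $\eta>0$, a large integer $R$ and $t=R^2$, the nonzero rows of the nilpotent matrix $A$ are
\begin{align*}
(Ax)_{g_v}&=tx_{s_v},&(Ax)_{o_v}&=R\Big(\sum_{p\in v}x_p-\eta x_{g'_v}\Big),\\
(Ax)_{g'_v}&=ax_{g_v},&(Ax)_{o_{\xi p}}&=R(x_{z_{\xi p}}-x_p).
\end{align*}
Put $\Lambda=(1+\delta)\phi^*Nt^2$. Below, we choose first $\eta$ and then $R$, both independently of the conflict system. The family is therefore bounded.

\emph{Step 3: Solvable systems.} Let $\lambda$ be a selection without conflicts, and let $(m_1,m_2)$ minimize $\phi$. Then $m_1\neq0$, because $\phi^*<1/\epsilon^2$. Use the controller $u(k)=(F_k-A)x(k)/\epsilon$, where $F_k=0$ for $k\geq2$ and the nonzero columns of $F_0,F_1\in\K$ are
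\begin{gather*}
F_0e_{s_v}=t\Big(m_1e_{g_v}+\eta\sum_{\xi\ni\lambda(v)}e_{h_\xi}\Big),\qquad
F_1e_{g_v}=\frac{m_2}{m_1}\big(e_{g'_v}+\eta e_{\lambda(v)}\big),\\
F_1e_{h_\xi}=m_2e_{z_{\xi p}}\quad\text{if $p$ is a selected label of $\xi$}.
\end{gather*}
The last rule is unambiguous, since no conflict has two selected labels. Starting from $x_0=e_{s_v}$, we have $Ax(1)=tam_1e_{g'_v}$ and
\[
x(2)=tm_2\Big(e_{g'_v}+\eta e_{\lambda(v)}+\eta\sum_{\xi\ni\lambda(v)}e_{z_{\xi\lambda(v)}}\Big),\qquad Ax(2)=0 .
\]
This trajectory costs $t^2(\phi^*+O(\eta^2))$. Each of the $O(N)$ other initial states $e_i$ is removed in one step, at cost $|Ae_i|^2/\epsilon^2=O(R^2)$. The implied constants depend only on $\epsilon,a,\ell,D$. Thus $\Jav\leq\Lambda$ for small $\eta$ and all large $R$.

\emph{Step 4: Blocked systems.} We show that every controller has $\hat c\geq(1-2\delta)\phi_\delta Nt^2$, which exceeds $\rho\Lambda$ by~\eqref{eq:choice}. As $\phi_\delta\leq1/\epsilon^2$, we may assume $\hat c\leq Nt^2/\epsilon^2$. Write $H=H_0$. Then $\|AH\|^2\leq\rho_1Nt^2$, so all but at most $\delta N$ parts satisfy
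\begin{equation}\label{eq:regular}
|AHe_{s_v}|\leq R\tau t,\qquad \tau:=\sqrt{\rho_1/\delta}\,/R .
\end{equation}
Let $\T$ consist of the parts that satisfy~\eqref{eq:regular} and $|H_{g'_vs_v}|\geq\delta t$. Take $R$ so large that $(\eta\delta-\tau)/\ell>2\tau$. For $v\in\T$, row $o_v$ of~\eqref{eq:regular} gives a label $\lambda(v)\in v$ with $|H_{\lambda(v)s_v}|>2\tau t$.

Suppose that $\xi=(p,p')=(\lambda(v),\lambda(w))$ is a conflict with $v,w\in\T$. Consider two $2\times2$ submatrices of $H$ with columns $s_v,s_w$: the matrix $M_1$ with rows $p,p'$, and the matrix $M_2$ with rows $z_{\xi p},z_{\xi p'}$. The nodes $p$ and $s_w$ are at distance greater than two, and so are $p'$ and $s_v$. Hence $M_1$ is diagonal, with diagonal entries larger than $2\tau t$ in absolute value. By rows $o_{\xi p},o_{\xi p'}$ of~\eqref{eq:regular}, the entries of $M_2-M_1$ are at most $\tau t$ in absolute value. Thus $M_2$ is nonsingular.

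On the other hand, $z_{\xi p}$ and $z_{\xi p'}$ are not adjacent to $s_v$ or $s_w$, and every two-step path between them passes through $h_\xi$. By~\eqref{eq:FH}, the entries of $M_2$ have the form $(F_1)_{zh_\xi}(F_0)_{h_\xi s}$. So $M_2$ has rank at most one, a contradiction.

It follows that $|\T|\leq\delta N$, and at least $(1-2\delta)N$ parts have $|H_{g'_vs_v}|<\delta t$. For each of them, the entries $(g_v,s_v)$ and $(g'_v,s_v)$ contribute at least
\[
t^2\phi\big((F_0)_{g_vs_v}/t,\ H_{g'_vs_v}/t\big)\geq t^2\phi_\delta
\]
to $c_0\leq\hat c$. This proves the claim, and Lemma~\ref{lem:basic} gives case~(N).
\end{proof}

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$. For the class of all structured linear controllers, the least competitive ratio of a polynomial-time design method is $\rho_2$ for the cost $\Jss$ and $\rho_3$ for the cost $\Jav$. The alternating design attains both.
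\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{th:alt}. For the lower bounds, argue as in Corollary~\ref{cor:ti}, with $\inf_j(c_j+c_{j+1})/2$ or $\hat c$ in place of $c_0$. These numbers are at most the respective costs, and they exceed $\rho\Lambda$ for blocked systems by the last two proofs. They are computable in polynomial time, since $F_j$ and $H_j$ depend only on the plant and on the matrices of the eventually periodic realization at times $j$ and $j+1$.
\end{proof}

\section{Conclusion}\label{sec:end}
For fully-actuated plants whose control graph contains the plant graph, the ratio $1+1/\epsilon^2$ was known as the price of keeping models private. We showed that, unless $\mathrm{P}=\mathrm{NP}$, it is also the exact price of designing a static gain in polynomial time from the full model. For the averaged cost, time-invariant memory does not lower this ratio. Time variation does, and a local design of period two reaches the new thresholds. These statements concern linear controllers and the worst case over graphs. Particular graphs can be much easier, as the complete control graph shows. The thresholds for restricted families, such as paths and planar grids, remain open.

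\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
We have $|B^{-1}z|\leq|B^{-1}(y-z)|+|y|/\epsilon$, and the Cauchy--Schwarz inequality gives~\eqref{eq:basic}.

Suppose that the state is zero before time $j$, is set to $\zeta$ at time $j$, and then evolves without noise. Write $x(k)=\Phi(k,j)\zeta$ for $k\geq j$, and let
\[
\psi(k,j)=\|\Phi(k+1,j)\|^2+\|B^{-1}(\Phi(k+1,j)-A\Phi(k,j))\|^2 .
\]
By linearity, and because the injections are uncorrelated,
\[
\Jav=\sum_{k\geq0}\psi(k,0),\qquad \Jss=\limsup_{T\to\infty}\frac1T\sum_{0\leq j\leq k<T}\psi(k,j).
\]
Since $\Phi(j+1,j)=F_j$ and $\Phi(j+2,j)=H_j$, we have $c_j=\psi(j,j)+\psi(j+1,j)$. By~\eqref{eq:basic}, $\psi(2,0)\geq\|B^{-1}AH_0\|^2/\rho_1$. This gives the bound on $\Jav$. The double sum is at least $\sum_{j\leq T-2}c_j$, and pairing consecutive terms gives the bound on $\Jss$. For a time-invariant controller, $\psi(k,j)=\psi(k-j,0)$. Then $\Jss$ is the limit of the averages of the partial sums of $\Jav$, so the two costs agree.

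\section{Proof of Lemma~\ref{lem:conflict}}\label{app:conflict}
A label cover instance is a bipartite graph with left vertex set $\mathcal U$ and a map $\pi_e:[\ell]\to[\ell]$ for each edge $e$. An assignment of values in $[\ell]$ to the vertices satisfies $e$ if $\pi_e$ sends the value of its left end to that of its right end. We use the following consequence of the PCP and parallel repetition theorems~\cite{ALMSS,Raz}; the regular form comes from the bounded-occurrence formulas of~\cite{Feige}.

\begin{quote}
For every $\delta>0$ there are $\ell$ and $D_0$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta/2$ can. This holds when all degrees are at most $D_0$ and all left vertices have the same positive degree.
\end{quote}

Call $(i,a),(i',a')\in\mathcal U\times[\ell]$ \emph{inconsistent} if $i=i'$ and $a\neq a'$, or if $i,i'$ have a common neighbor $j$ with $\pi_{ij}(a)\neq\pi_{i'j}(a')$. Two vertices may have many inconsistent pairs. We spread these pairs over copies of the vertices.

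Let $\beta=\delta/(2\ell^2)$. For some $M$, there is a tournament on $[M]$, with arcs colored by $[\ell]^2$, that has the following property: for any $X,Y\subseteq[M]$ of size at least $\beta M$, every color occurs on an arc from $X$ to $Y$. To see this, orient and color the pairs independently and uniformly. The sets $X,Y$ contain disjoint subsets of size $\lfloor\beta M/2\rfloor$, so the probability of failure is at most
\[
\ell^2\,4^M\big(1-1/(2\ell^2)\big)^{\lfloor\beta M/2\rfloor^2},
\]
which is less than one for large $M$. Fix such a tournament. It does not depend on the instance.

The parts are indexed by $(i,\mu)\in\mathcal U\times[M]$, and the labels of this part are the triples $(i,\mu,a)$ with $a\in[\ell]$. The pair $\big((i,\mu,a),(i',\mu',a')\big)$ is a conflict if $\mu\to\mu'$ is an arc of color $(a,a')$ and $(i,a),(i',a')$ are inconsistent. Two parts are joined by at most one conflict, and each part has at most $D=MD_0^2$ neighbors.

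If an assignment with left values $a_i$ satisfies all edges, the selection $(i,\mu)\mapsto(i,\mu,a_i)$ shows that the system is solvable.

Now suppose that the system is not blocked, and let $\lambda,\lambda'$ on a set $\T$ with $|\T|>\delta N$ witness this. Call $i$ \emph{heavy} if at least $\delta M/2$ of the parts $(i,\mu)$ are in $\T$. More than a fraction $\delta/2$ of $\mathcal U$ is heavy. For each heavy $i$, there is a set $X_i$ of at least $\beta M$ of these indices $\mu$ on which $\lambda$ and $\lambda'$ select constant values $a_i$ and $a'_i$. For heavy $i,i'$, some arc from $X_i$ to $X_{i'}$ has color $(a_i,a'_{i'})$. It yields no conflict, so $(i,a_i)$ and $(i',a'_{i'})$ are consistent. Taking $i=i'$ gives $a_i=a'_i$. The pairs $(i,a_i)$ with $i$ heavy are therefore pairwise consistent, and they extend to an assignment that satisfies every edge at a heavy vertex. These edges form more than a fraction $\delta/2$ of all edges, which proves the lemma.

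\section{Proof of Lemma~\ref{lem:yes}}\label{app:yes}
Let $\lambda$ be a selection without conflicts. Write $v\Rightarrow w$ if $(\lambda(v),p')\in\C$ for some $p'\in w$. This $p'$ is unique and differs from $\lambda(w)$. Define
\[
z_v=e_{g_v}+\eta e_{\lambda(v)}+\eta^2\sum_{w:\,v\Rightarrow w}e_{s_w},\qquad
y_w=e_{s_w}-\eta^2\sum_{v:\,v\Rightarrow w}e_{g_v},
\]
and $Z=\sum_wz_wy_w^{\top}$. Substitution in~\eqref{eq:A0} gives $A_0z_v=0$. Also $y_w^{\top}z_v=0$ for all $v,w$: this product is $\eta^2-\eta^2$ if $v\Rightarrow w$, and has no nonzero term otherwise. Hence $A_0Z=0$ and $Z^2=0$.

We check that $Z\in\K$. Column $s_w$ is $z_w$, whose support is allowed by (E1) and (E2). Column $g_v$ is $-\eta^2\sum_{w:\,v\Rightarrow w}z_w$. Its entries at the nodes $g_w$, and at the nodes $s_{w'}$ with $w\Rightarrow w'$, are allowed by (E2). Its entry at $\lambda(w)$ is allowed by (E3), because the only conflict between $v$ and $w$ does not involve $\lambda(w)$. All other columns vanish.

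Let $F=tZ/(1+\epsilon^2)$, and use the static gain $K=(F-A)/\epsilon$. The closed-loop matrix is $F$, and $F^2=0$ and $KF=0$. Therefore
\[
\Jav(K)=\|F\|^2+\|F-A\|^2/\epsilon^2 .
\]
Let $E=\sum_ve_{g_v}e_{s_v}^{\top}$, so that $\|E\|^2=N$. Both $A_0-E$ and $Z-E$ have $O(N)$ nonzero entries, each of size $O(\eta)$. Consequently
\[
\Jav(K)=Nt^2\Big(\frac1{1+\epsilon^2}+O(\eta)\Big),
\]
with an implied constant depending only on $\epsilon,\ell,D$. A small enough $\eta$ gives~\eqref{eq:Lambda}.

\section{Proof of Lemma~\ref{lem:no}}\label{app:no}
Write $F=F_j$, $F'=F_{j+1}$ and $H=H_j$. For each part $v$, let
\[
L_v=|AFe_{s_v}|^2+|He_{s_v}|^2+|AF'e_{s_v}|^2+\sum_{p\in v}|e_p^{\top}F'|^2 .
\]
By~\eqref{eq:basic}, $\|AF\|^2\leq(1+\epsilon^2)c_j$ and $\|AF'\|^2\leq(1+\epsilon^2)c_{j+1}$. Hence $\sum_vL_v\leq(2+\epsilon^2)(c_j+c_{j+1})$. With $\kappa=\sqrt{(2+\epsilon^2)/\delta}$, at most $\delta(c_j+c_{j+1})/t^2$ parts have $L_v>\kappa^2t^2$. It therefore suffices to prove $|\T|\leq\delta N$ for
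\[
\T=\{v\in\Op_j\cap\Op_{j+1}:\ L_v\leq\kappa^2t^2\}.
\]
Put $\gamma=\eta\delta/(2\ell)$, and choose the integer $t$ so that
\begin{equation}\label{eq:t}
t\geq\frac{2\kappa}{\eta^2\delta},\qquad \gamma(\eta\gamma t-\kappa)>\kappa+\frac{\kappa^2}{\eta^2}.
\end{equation}

For $v\in\T$, we have $|A_0Fe_{s_v}|\leq\kappa$. Row $o_v$ of this vector gives
\[
\Big|\sum_{p\in v}F_{ps_v}\Big|\geq\eta\delta t-\kappa/\eta\geq\eta\delta t/2 .
\]
So there is $\lambda(v)\in v$ with $|F_{\lambda(v)s_v}|\geq\gamma t$. In the same way, there is $\lambda'(v)\in v$ with $|F'_{\lambda'(v)s_v}|\geq\gamma t$.

Suppose that $(p,p')=(\lambda(v),\lambda'(w))\in\C$ for some $v,w\in\T$. The only labels adjacent to $s_v$ are those of $v$, and $(p,p')$ is the only conflict between $v$ and $w$. Thus row $g_w$ of $A_0Fe_{s_v}$ equals $F_{s_ws_v}-\eta F_{ps_v}$. For $v'\neq v$, row $o_{v'}$ equals $-\eta^2F_{g_{v'}s_v}$. It follows that
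\begin{equation}\label{eq:leak}
|F_{s_ws_v}|\geq\eta\gamma t-\kappa,\qquad \sum_{v'\neq v}F_{g_{v'}s_v}^2\leq\kappa^2/\eta^4 .
\end{equation}
By (E1) and (E3), the nodes adjacent to $p'$ are $p'$ itself, $s_w$, $o_w$, and some nodes $g_{v'}$ with $v'\neq v$. Neither $p'$ nor $o_w$ is adjacent to $s_v$. In particular, the entry $(p',s_v)$ lies outside the pattern of $\K$, and~\eqref{eq:FH} gives
\[
H_{p's_v}=(F'F)_{p's_v}=F'_{p's_w}F_{s_ws_v}+\sum_{v'\neq v}F'_{p'g_{v'}}F_{g_{v'}s_v}.
\]
Since $v,w\in\T$, we have $|H_{p's_v}|\leq\kappa t$ and $|e_{p'}^{\top}F'|\leq\kappa t$. Together with~\eqref{eq:leak} and the Cauchy--Schwarz inequality, this yields
\[
\kappa t\geq\gamma t(\eta\gamma t-\kappa)-\kappa^2t/\eta^2,
\]
which contradicts~\eqref{eq:t}. No such conflict exists, and since the system is blocked, $|\T|\leq\delta N$.

\end{document}
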